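# Flowing Further to Normality: The Single Ring Returns for Generic Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg, Riser, Scalettar and Zee added a penalty $g\,\mathrm{Tr}[\phi,\phi^\dagger]^2$ to a non-hermitian matrix model and found numerically that the Single Ring Theorem fails beyond a critical value of $g$. We prove that such a failure is generically temporary. If the global minima of the potential are nondegenerate, then at every sufficiently large fixed $g$ the number of rings in the large-$N$ eigenvalue distribution equals the number of these minima. For a generic polynomial potential this number is one.

The simulated cubic potential has two minima of exactly equal depth. If its linear coefficient is changed by a small $\epsilon$, the ring splits and is later restored, at $g\sim 1/(4\epsilon^2)$ for $\epsilon<0$ and at $g\sim 9\pi^2/(4\epsilon^3)$ for $\epsilon>0$. We also construct polynomial potentials for which the number of rings passes through any prescribed finite sequence of values. All statements concern subsequential large-$N$ limits of the mean eigenvalue distribution, and hold for every such limit. The main tool is a lower bound on the eigenvalue density by a hydrostatic pressure, valid at every $g>0$.

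## 1 Introduction

Let $\phi$ be an $N\times N$ complex matrix with probability density

$$P(\phi)\propto e^{-NS(\phi)},\qquad S=\mathrm{Tr}\,V(\phi^\dagger\phi)+g\,\mathrm{Tr}[\phi,\phi^\dagger]^2 .\tag{1}$$

At $g=0$, for a polynomial $V$ with positive leading coefficient, the eigenvalue distribution converges as $N\to\infty$ to a measure whose support is one disk or one annulus. This is the Single Ring Theorem of Feinberg and Zee [2], proved rigorously by Guionnet, Krishnapur and Zeitouni [3].

Feinberg, Riser, Scalettar and Zee [1] introduced the flow in $g$, which drives the ensemble towards normal matrices. For $V(x)=16x-8x^2+x^3$ their simulations show the disk splitting into a disk and an annulus at $g_{\rm crit}=0.055\pm0.005$. Their phase diagram has one transition, followed by a broken phase that reaches the normal end of the flow. In this paper we determine how far that picture extends to other potentials.

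We call $V$ *admissible* if it is smooth on $[0,\infty)$ and $\liminf_{x\to\infty}V(x)/x>0$. Let $\mu_N$ be the mean empirical eigenvalue distribution, which is rotation invariant. The model *has $k$ rings* if, for every weak limit point $\mu$ of $\mu_N$ at fixed $V$ and $g$, the support of $\mu$ has exactly $k$ connected components. A minimum $a$ of $V$ is *nondegenerate* if $a>0$ and $V''(a)>0$, or if $a=0$ and $V'(0)>0$.

**Theorem 1.** *Suppose that an admissible $V$ attains its global minimum at exactly $k$ points $a_1<\dots<a_k$, all nondegenerate. There are $g_0$ and $C$ such that the model has $k$ rings for every $g\ge g_0$. The $j$th ring lies in $\big||z|^2-a_j\big|\le Cg^{-1/4}$. It is a disk if $a_j=0$ and an annulus otherwise.*

Outside a proper algebraic set of coefficients, a confining polynomial has a unique, nondegenerate global minimum. It therefore has a single ring at all large $g$, however many wells it has. The potential of [1] equals $x(x-4)^2$ and belongs to the exceptional set. Theorem 1 confirms that it has two rings at large $g$, but an arbitrarily small tilt changes the outcome.

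**Theorem 2.** *Let $V(x)=x(x-4)^2+\epsilon x$, and put*

$$g_*(\epsilon)=\frac1{4\epsilon^2}\quad(\epsilon<0),\qquad g_*(\epsilon)=\frac{9\pi^2}{4\epsilon^3}\quad(\epsilon>0).$$

*For every $\tau\in(0,1)$ there are $g_0,\epsilon_0>0$ such that the following holds for $0<|\epsilon|\le\epsilon_0$. The model has two rings, a disk and an annulus, for $g_0\le g\le(1-\tau)g_*$. It has one ring for all $g\ge(1+\tau)g_*$, an annulus if $\epsilon<0$ and a disk if $\epsilon>0$.*

Together with the theorem at $g=0$, this gives the sequence of ring numbers $1,2,1$. In fact every finite sequence occurs.

**Theorem 3.** *For any positive integers $k_1,\dots,k_m$ there are a polynomial $V$ with positive leading coefficient and couplings $g_l>0$, with $g_{l+1}>2g_l$, such that the model has $k_l$ rings for all $g\in[g_l,2g_l]$.*

It was noted in [1] that the singular values form a Fermi gas, which sinks into the minima of $V$ as $g$ grows. This explains why wells empty, but it does not count rings, since a thin annular region could contain many of them. The main difficulty is to exclude gaps of arbitrarily small width, far from the point $g=0$ where the model has bi-unitary invariance. We do so by showing that the eigenvalue density at radius $r$ dominates a pressure: the total force of the potential on the part of the gas that lies, in a precise sense, outside that radius.

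The Fermi gas representation is taken from [1] and goes back to Moshe, Neuberger and Shapiro [4]. The known rigorous descriptions of a single ring [3,5] rely on bi-unitary invariance, and recent extensions to products with a deterministic matrix [6] keep the two factors independent. Commutator models at strong coupling have been studied in [7–9], with an emphasis on hermitian observables. We know of no published proof that determines the number of rings of (1) at any $g>0$.

Our pressure is a multiple of the eigenvector overlap function of Chalker and Mehlig [10]. That function was related to the hermitized resolvent in [11] and computed at $g=0$ in [12]. We also use the convexity of Ronkin functions [13]. The idea of controlling small singular values by integration by parts is familiar from free probability; see, for example, [14].

To fix notation, put $X=\phi^\dagger\phi$ and $Y=\phi\phi^\dagger$, and write $\phi=W\Lambda$ with $\Lambda=X^{1/2}$ and $W$ unitary. Then $Y=WXW^\dagger$, and $d\phi$ is proportional to Haar measure in $W$ times Lebesgue measure on positive $X$. In a basis where $X={\rm diag}(x_i)$, with $x_i=\lambda_i^2$, the conditional law of $W$ is proportional to

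$$e^{2Ng\,\mathrm{Tr}\,XWXW^\dagger}\,dW.\tag{2}$$

It is invariant under $W\to W\Theta$ for diagonal unitary $\Theta$. We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$, $\|\cdot\|$ for the operator norm, and $\nu_N$ for the mean empirical distribution of the $x_i$. The symbol $o(1)$ refers to $N\to\infty$ at fixed $V$ and $g>0$.

Section 2 locates the singular values, and Section 3 derives the pressure inequality. Section 4 shows that a narrow occupied well carries exactly one ring. The theorems are proved in Section 5. Two technical estimates are deferred to the appendices.

## 2 The Gas of Singular Values

Add a constant to $V$ so that $V\ge0$. By the Itzykson–Zuber formula, the joint density of the $x_i$ is proportional to $\det K(x_i,x_j)$ [1, Eq. (18)], where

$$K(x,y)=e^{-NV(x)/2}\,G(x-y)\,e^{-NV(y)/2},\qquad G(x)=\sqrt{Ng/\pi}\;e^{-Ngx^2}.$$

This kernel defines a positive trace class operator on $L^2(0,\infty)$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots>0$.

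For an interval $J\subset[0,\infty)$ put $K_J=1_JK1_J$. Let $n_J^+(E)$ and $n_J^-(E)$ be the upper and lower limits, as $N\to\infty$, of

$$N^{-1}\,\#\{\text{eigenvalues of }K_J\text{ that are at least }e^{-NE}\}.$$

We drop the subscript when $J=[0,\infty)$.

**Lemma 1.** *(a) If $n^-(E)>1$ and $E'>E$, then all $x_i$ lie in $\{V<E'\}$ with probability tending to one. Moreover, $\limsup\nu_N(J)\le n_J^+(E')$.*

*(b) If $n^+(E)<1$, $E'<E$, and $\|1_JK1_{J^c}\|\le e^{-NE}$ for large $N$, then $\liminf\nu_N(J)\ge n_J^-(E')$.*

*Proof.* Expanding $e^{2Ngxy}$ writes $K$ as a sum of positive rank-one kernels. After the first $N^2$ terms are removed, the trace is

$$\sqrt{Ng/\pi}\int_0^\infty e^{-NV(x)}\,\mathbb P\big({\rm Poisson}(2Ngx^2)\ge N^2\big)\,dx .$$

Splitting the integral at $x=N^{1/4}$ shows that $\sum_{m>N^2}\gamma_m$ decays faster than any exponential in $N$.

By Cauchy–Binet, the gas is a mixture of Slater determinants, in which a set of $N$ levels has weight $\prod\gamma_m$. Thus $N\nu_N(J)=\mathrm{Tr}\,1_J\Gamma$, where $\Gamma$ has the eigenfunctions of $K$ and the eigenvalues $\gamma_m/(\gamma_m+r_m)$. Here $r_m=e_N/e_{N-1}$ is a ratio of elementary symmetric functions of the $\gamma_l$ with $l\ne m$.

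Adding a level to each set of size $N-1$ gives $Ne_N\ge\gamma_{N+1}e_{N-1}$. Removing the largest index from each set of size $N$ gives $e_N\le Te_{N-1}$, where $T=\sum_{l\ge N}\gamma_l$. Hence

$$\Gamma\le1,\qquad \Gamma\le NK/\gamma_{N+1},\qquad \Gamma\ge1-T(K+T)^{-1}.$$

In case (a), $\gamma_{N+1}\ge e^{-NE}$ for large $N$. The expected number of particles in $\{V\ge E'\}$ is then at most $Ne^{NE}\int_{V\ge E'}K(x,x)\,dx$, which tends to zero. Also, the $m$th eigenvalue of $1_J\Gamma1_J$ is at most $\min(1,Ne^{NE}\gamma_m(K_J))$. Summing over $m$ and using the tail bound proves (a).

In case (b), $T\le T':=2N^2e^{-NE}$ and $K\ge K_J-e^{-NE}$. Therefore $\Gamma\ge1-T'(K_J+T'/2)^{-1}$. Evaluating this on the eigenfunctions of $K_J$ with eigenvalue at least $e^{-NE'}$ proves (b). ∎

The levels can be counted by Riemann sums, as shown in Appendix A.

**Lemma 2.** *Let $E>0$ and $d=\sqrt{2E/g}$. Let $J_1,\dots,J_M\subset J$ be bounded intervals. If their mutual distances are at least $d$, then*

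$$n_J^-(E)\ge\frac{2\sqrt g}{\pi}\sum_l|J_l|\,\Big(E-\sup_{J_l}V\Big)_+^{1/2}.$$

*If instead they cover $J\cap\{V<E'\}$ for some $E'>E$, then*

$$n_J^+(E)\le\frac{2\sqrt g}{\pi}\sum_l(|J_l|+d)\,\Big(E-\inf_{J_l}V\Big)_+^{1/2}.$$

Taking one interval and a large $E$, we find that for every $g>0$ there is $L$ with $\mathbb P(\|X\|\le L)\to1$. In particular, $\mu_N$ is tight.

## 3 A Pressure Inequality for the Complex Eigenvalues

### 3.1 Averaging over phases

For fixed $W$ and $b\in\mathbb R^N$, viewed as a diagonal matrix, define

$$u(b)=\int\log|\det(1-W\Theta e^{b})|\,d\Theta=\int\sum_{z\in{\rm spec}(W\Theta e^b)}\log^+|z|\;d\Theta .\tag{3}$$

The integral is over uniform $\Theta={\rm diag}(\omega_i)$, and the second expression follows by averaging over a common phase. The function $u$ is convex, being the torus average of the logarithm of the modulus of a polynomial [13].

For $|z|=r>0$ and $\phi_\Theta=W\Theta\Lambda$, put

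$$q_i(r)=\int\big[(\phi_\Theta-z)^{-1}\phi_\Theta\big]_{ii}\,d\Theta .$$

This integral converges absolutely for almost every $(W,\Lambda)$, because $1/|\det|$ is locally integrable on complex matrices.

The determinant of $\phi_\Theta-z$ has the form $\alpha+\beta\omega_i\lambda_i$, with $\alpha$ and $\beta$ independent of $\omega_i$ and $\lambda_i$. The integrand is $\beta\omega_i\lambda_i/(\alpha+\beta\omega_i\lambda_i)$. Its average over $\omega_i$ is a winding number, equal to $1$ if $|\beta|\lambda_i>|\alpha|$ and to $0$ otherwise. Together with Jensen's formula, this gives

$$0\le q_i\le1,\qquad q(r)=\nabla u(b)\quad\text{at }b_i=\log(\lambda_i/r).\tag{4}$$

By (3), $\sum_iq_i(r)$ is the average number of eigenvalues of $\phi_\Theta$ outside radius $r$. We may regard $q_i(r)$ as the share of the $i$th particle that lies outside that radius.

### 3.2 Pressure bounds the density

**Proposition 3.** *Let $V$ be admissible and $g>0$. Let $\Omega=\Omega_N$ be events of probability tending to one on which $\|X\|\le L$. There are functions $\Pi_N\ge0$ and a constant $c_*=c_*(V,g,L)>0$ such that*

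$$\Pi_N(r)=\mathbb E\Big[1_\Omega\,\frac1N\sum_iV'(x_i)\,q_i(r)\Big]+o(1)\tag{5}$$

*uniformly in $r>0$, and*

$$\mu_N\ \ge\ c_*\,\Pi_N(|z|)\,d^2z\qquad\text{on }|z|^2<L.\tag{6}$$

*Proof.* Set $A=\phi-z$ and

$$R=(A^\dagger A+\eta^2)^{-1},\qquad\tilde R=(AA^\dagger+\eta^2)^{-1},\qquad m_\eta=\eta\,\mathrm{tr}R.$$

Let $\zeta=\prod_i\chi_0(x_i)$, where $0\le\chi_0\le1$ is smooth, equals one on $[0,L]$, and vanishes beyond $L+1$.

*Step 1: the pressure.* Under a variation $\delta\phi^\dagger$ at fixed $\phi$,

$$\delta(RA^\dagger)=\eta^2R\,\delta\phi^\dagger\tilde R,\qquad \delta S=\mathrm{Tr}\,\delta\phi^\dagger\big(\phi V'(X)+2g[\phi,X-Y]\big).$$

Integration by parts against the vector field $\delta\phi^\dagger=\zeta^2RA^\dagger$ therefore yields

$$\mathbb E[\zeta^2m_\eta^2]=\mathbb E[\zeta\,\mathrm{tr}(RA^\dagger\Xi)],\tag{7}$$

$$\Xi=\zeta\big(\phi V'(X)+2g[\phi,X-Y]\big)-\frac2N\,\phi\;{\rm diag}(\partial_{x_i}\zeta).$$

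The matrix $\Xi$ is bounded uniformly in $N$.

Let $\eta\to0$ at fixed $N$. Then $RA^\dagger\to A^{-1}$, dominated by the locally integrable function $\|A^{-1}\|$. Since $A^{-1}$ commutes with $\phi$, the term containing $g$ has zero trace. Averaging over $\Theta$ gives

$$\Pi_N(|z|):=\lim_{\eta\to0}\mathbb E[\zeta^2m_\eta^2]=\frac1N\,\mathbb E\sum_i\Big(\zeta^2V'(x_i)-\frac2N\zeta\,\partial_{x_i}\zeta\Big)q_i(|z|).$$

Because $0\le q_i\le 1$, this implies (5).

*Step 2: overlaps of singular vectors.* Write $A=U_1\Sigma U_2^\dagger$. Under Lebesgue measure, $U_1$ and $U_2$ are independent Haar unitaries. Condition on $U_2$ and on $\Sigma$, with $\|\Sigma\|\le2\sqrt{L+1}$. Let $\mathbf u$ be any column of $U_1$ and $\mathbf v$ any column of $U_2$. We claim that under (1), conditionally,

$$\mathbb E\,|\mathbf v^\dagger\mathbf u|^2\ge c/N.\tag{8}$$

A Haar matrix $U_1$ can be generated as $Q_\vartheta U_0$ as follows. The chosen column $e$ of $U_0$ is uniform among unit vectors orthogonal to $\mathbf v$, and the other columns are uniform given $e$. The matrix $Q_\vartheta$ rotates $e$ towards $e^{i\varphi}\mathbf v$ through the angle $\vartheta$, with $\varphi$ uniform. The independent angle $\vartheta\in[0,\pi/2]$ has density proportional to $\sin\vartheta\cos^{2N-3}\vartheta$. Then $|\mathbf v^\dagger\mathbf u|=\sin\vartheta$.

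The first two $\vartheta$-derivatives of $\phi$ have rank at most two and bounded norm. Hence $|\partial_\vartheta^2S|\le C(V,g,L)$, and $e^{CN\vartheta^2-NS}$ is convex in $\vartheta$. Its average over $U_0$ and $\varphi$ is also even, so it is nondecreasing on $[0,\pi/2]$.

Under (1), the angle therefore stochastically dominates a variable with density proportional to $e^{-CN\vartheta^2}\sin\vartheta\cos^{2N-3}\vartheta$. That variable is of order $N^{-1/2}$, which proves (8).

*Step 3: the density.* Expanding $R$ and $\tilde R$ in singular vectors and applying (8), we get

$$\mathbb E[\eta^2\,\mathrm{tr}R\tilde R]\ge c\,\mathbb E[\zeta^2m_\eta^2].$$

Now $\pi^{-1}\eta^2\mathrm{tr}R\tilde R=\pi^{-1}\partial_z\partial_{\bar z}\mathrm{tr}\log(A^\dagger A+\eta^2)$ is a probability density in $z$. It converges weakly to the empirical eigenvalue distribution as $\eta\to0$. Fatou's lemma gives (6). ∎

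By Fatou's lemma again, if $\mu_N\to\mu$ and $\liminf\Pi_N(r)>0$ throughout an interval of radii, then the corresponding annulus lies in the support of $\mu$.

Identity (7) also controls small singular values. Put $\xi^2=\mathbb E\|\Xi\|^2$. Since $\mathrm{tr}|RA^\dagger|^2\le m_\eta/\eta$, Cauchy–Schwarz gives

$$(\mathbb E\,\zeta^2m_\eta)^2\le\xi\,(\mathbb E\,\zeta^2m_\eta/\eta)^{1/2}.$$

The fraction of singular values of $A$ below $\eta$ is at most $2\eta m_\eta$, so its expectation on $\Omega$ is at most $2(\xi\eta)^{2/3}$. Integrating in $\eta$, we obtain, with an absolute constant $C$,

$$\mathbb E\big[1_\Omega\,\mathrm{tr}\,|\phi-z|^{-1/2}\big]\le C\xi^{1/2}\qquad\text{for all }z.\tag{9}$$

At $z=0$ this bounds $N^{-1}\mathbb E[1_\Omega\log|\det\phi|]$ from below. Hence no limit $\mu$ has an atom at the origin.

As a first application, suppose $V'>0$ on $[0,\infty)$. Then $\Pi_N(r)\ge c\,\mu_N(|z|>r)-o(1)$, so the support is a single disk for every $g>0$. Inside a well $V'$ changes sign, and more is needed.

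## 4 Rings in Narrow Wells

Put $w=g^{-1/4}$ and $\delta=\sqrt{(\log g)/g}$, so that $w^2\le\delta\ll w$ for large $g$.

**Proposition 4.** *For every $B\ge1$ the following holds when $g\ge g_0(B)$. Let $0\le a_1<\dots<a_k\le B$ have mutual distances at least $1/B$, with $a_1=0$ or $a_1\ge1/B$. Put $I_j=[a_j-Bw,a_j+Bw]\cap[0,\infty)$. Suppose that $V$ is admissible and satisfies these conditions:*

*(i) All $x_i$ lie in $\bigcup_jI_j$ with probability tending to one.*

*(ii) If $a_j>0$, there is $\kappa_j\in[1/B,B]$ such that $|V'(x)-\kappa_j(x-a_j)|\le B^3w^2$ on $I_j$. Moreover, $\liminf\int_{I_j}|x-a_j|\,d\nu_N\ge w/B$.*

*(iii) If $a_1=0$, then $1/B\le V'\le B$ on $I_1$ and $\liminf\nu_N(I_1)>0$.*

*Then the model has $k$ rings, with the locations and shapes stated in Theorem 1.*

In this section and in Appendix B, the constants $c$ and $C$ depend only on $B$, and we take $L=B+1$.

### 4.1 Different wells decouple

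Let $p_j=1_{I_j}(X)$ and $p_j'=1_{I_j}(Y)=Wp_jW^\dagger$.

**Lemma 5.** *With probability tending to one, $\|p_jWp_l\|\le C\delta$ for all $j\ne l$.*

*Proof.* Condition on $X$, with spectrum as in (i). For every fixed unitary $Q$, formula (2) and the invariance of Haar measure give

$$\mathbb E\exp\big(2Ng\,\mathrm{Tr}[XQYQ^\dagger-XY]\big)=1.$$

Take $Q=1+(\omega-1)vv^\dagger$ with $|\omega|=\|v\|=1$. The trace is then $2\,{\rm Re}[(\omega-1)\mathcal C(v)]$, where

$$\mathcal C(v)=v^\dagger YXv-(v^\dagger Xv)(v^\dagger Yv).$$

This expression is $C$-Lipschitz in $(\omega,v)$. Apply Markov's inequality on a $1/g$-net with at most $(Cg)^{2N+1}$ points, and then maximize over $\omega$. With probability at least $1-e^{-N}$,

$$|\mathcal C(v)|-{\rm Re}\,\mathcal C(v)\le C\delta^2\qquad\text{for all unit }v.\tag{10}$$

It follows that $|{\rm Im}\,\mathcal C(v)|\le C\delta$, so $\|[X,Y]\|\le C\delta$. Contour integration around the separated intervals gives $\|[p_j,p_l']\|\le C\delta$. Every eigenvalue $s$ of $p_jp_l'p_j$ thus satisfies $s(1-s)\le C\delta^2$. Hence $\|p_jWp_l\|^2=\|p_jp_l'\|^2$ is either at most $C\delta^2$ or at least $1-C\delta^2$.

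Suppose the second alternative occurs for some $j\ne l$. Choose a point $a$ in a gap between $I_j$ and $I_l$. The projections $p=1_{X>a}$ and $p'=1_{Y>a}$ have equal rank, so $\|p(1-p')\|=\|(1-p)p'\|$. The second alternative must therefore also occur for a pair $(j',l')$ that straddles $a$ in the opposite order.

We obtain orthogonal unit vectors $v_1$ and $v_2$ that are joint eigenvectors of $(X,Y)$ up to errors $O(w)$, with eigenvalues $(a_j,a_l)$ and $(a_{j'},a_{l'})$. Then

$$\mathcal C\big((v_1+v_2)/\sqrt2\big)=\tfrac14(a_j-a_{j'})(a_l-a_{l'})+O(w).$$

Its real part is at most $-c$, contradicting (10). ∎

Let $\Omega$ be the event on which (i) and Lemma 5 hold. It is invariant under $W\to W\Theta$. On $\Omega$ we have $W=U+O(\delta)$, where $U$ is the unitary polar factor of $\sum_jp_jWp_j$.

Put $\delta_0=C\delta$ with $C$ large. Suppose that on each block $p_j$, either all $b_i>\delta_0$ or all $b_i<-\delta_0$. Then

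$$s_{\min}(U^\dagger-\Theta e^b)\ge1-e^{-\delta_0}>\|W-U\|.$$

Thus $\det(W^\dagger-\Theta e^b)$ does not vanish, and its winding numbers do not change when $W$ is deformed linearly to $U$. For $U$ they are $1$ on the positive blocks and $0$ on the negative blocks. Consequently,

$$\partial u/\partial b_i=1_{\{b_i>0\}}\qquad\text{for all such }b.\tag{11}$$

In particular, the eigenvalues of $\phi$ lie in $k$ disjoint *zones*, in which $|z|^2$ is within a factor $e^{2\delta_0}$ of $I_j$. Zone $j$ contains ${\rm rank}\,p_j$ eigenvalues.

Fix a subsequence along which $\mu_N\to\mu$. Then $\mu=\sum_j\mu^{(j)}$, where $\mu^{(j)}$ is supported in zone $j$ and is nonzero by (ii) or (iii). It remains to prove that each $\mu^{(j)}$ has connected support.

### 4.2 A well carries only one ring

Write $\langle f\rangle_j=\mathbb E[1_\Omega N^{-1}\sum_{x_i\in I_j}f_i]$. For radii in the gap just below an interior zone $j$, equations (5) and (11) give $\Pi_N=\sum_{l\ge j}\langle V'\rangle_l+o(1)$. The $\mu_N$-mass of this gap tends to zero. By (6), the net force on each interior well vanishes:

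$$\langle V'\rangle_l=o(1)\qquad\text{if }a_l>0.\tag{12}$$

Now let $r$ lie in zone $j$, and set $b_i=\log(\lambda_i/r)$. Define

$$D=\sum_{l<j}\langle q\rangle_l+\sum_{l>j}\langle1-q\rangle_l .$$

We have $|V'|\le Cw$ in interior wells and $V'>0$ in a well at the origin. Hence (5) and (12) give

$$\Pi_N(r)\ge\langle V'q\rangle_j-CwD-o(1).\tag{13}$$

We bound the right side by convexity. Let $\mathcal U$ be the set of indices in the blocks $l\ge l_0$, where $1\le l_0\le k+1$. By (11), on the region

$$b_i>\delta_0\quad(i\in\mathcal U),\qquad b_i<-\delta_0\quad(i\notin\mathcal U),$$

the function $u$ agrees with an affine function $u_{\mathcal U}$ of gradient $1_{\mathcal U}$.

At $b_i=\log(\lambda_i/r)$, the value $u_{\mathcal U}(b)$ is the $\Theta$-average of $\sum\log(|z|/r)$ over the eigenvalues in the zones $l\ge l_0$. Indeed, this is (3) when $r$ separates those zones from the others, and both sides have the same derivative in $\log r$.

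Apply $u(b')\ge u(b)+q\cdot(b'-b)$ at the corner $b_i'=\pm\delta_0$ of the region. The result is

$$\sum_{i\notin\mathcal U}q_i(b_i+\delta_0)-\sum_{i\in\mathcal U}(1-q_i)(b_i-\delta_0)\ \ge\ u(b)-u_{\mathcal U}(b)\ \ge\ 0.\tag{14}$$

*A well at the origin.* Take $j=1$ and $l_0=2$. Every coefficient $b_i-\delta_0$ in the second sum of (14) is positive, and exceeds every coefficient $b_i+\delta_0$ in the first. Thus $D\le\langle q\rangle_1$, and (13) gives $\Pi_N(r)\ge c\langle q\rangle_1-o(1)$.

The mean fraction of eigenvalues that lie in the first zone and outside radius $r$ is $\langle q\rangle_1-D+o(1)$. Therefore $\liminf\Pi_N(r)\ge c\,\mu^{(1)}(|z|>r)$, and the support of $\mu^{(1)}$ is a disk. Its radius is positive because $\mu$ has no atom at zero.

*An interior well.* Define

$$M_+(r)=\int\log^+\frac{|z|}r\,d\mu^{(j)},\qquad M_-(r)=\int\log^+\frac r{|z|}\,d\mu^{(j)} .$$

Inequality (14), with $l_0=j+1$ and with $l_0=j$, gives

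$$\langle q(b+\delta_0)\rangle_j\ge cD+M_+(r)-o(1),$$
$$\langle(1-q)(\delta_0-b)\rangle_j\ge cD+M_-(r)-o(1).$$

Put $s=\log(r/\sqrt{a_j})$ and $\alpha=2a_j\kappa_j$. By (ii), $V'(x_i)=\alpha(b_i+s)+O(\delta)$ on this block. By (12), $\langle V'q\rangle_j=-\langle V'(1-q)\rangle_j+o(1)$. Substitute these into (13). The term $CwD$ is absorbed, and we obtain

$$\Pi_N(r)/\alpha\ \ge\ M_+(r)+(s-C\delta)\langle q\rangle_j-o(1),\tag{15}$$
$$\Pi_N(r)/\alpha\ \ge\ M_-(r)+(-s-C\delta)\langle1-q\rangle_j-o(1).\tag{16}$$

Let $r$ lie strictly between the inner and outer radii of the support of $\mu^{(j)}$, so that $M_\pm(r)>0$. If $|s|\ge C\delta$, one of (15) and (16) gives $\liminf\Pi_N(r)>0$. For the remaining radii we use the following estimate, proved in Appendix B.

**Lemma 6.** *For an interior well, $M_\pm(\sqrt{a_j})\ge cw$.*

When $|s|\le C\delta$, this lemma and (15) give $\liminf\Pi_N(r)/\alpha\ge cw-3C\delta>0$. Thus the support of $\mu^{(j)}$ is a full annulus, of positive width by Lemma 6. This proves Proposition 4. ∎

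## 5 Counting Rings along the Flow

Let $V_0$ satisfy the assumptions of Theorem 1. Choose $L_0$ so that $V_0\ge\min V_0+2$ beyond $L_0$. We consider admissible potentials $V$ in a small $C^3[0,L_0]$ neighborhood of $V_0$, with $V\ge\min V+1$ beyond $L_0$. All estimates below are uniform in this family.

Around each minimizer of $V_0$ fix a small interval $J_j$. The potential $V$ has a unique minimizer $a_j$ in $J_j$, with value $v_j$, and is monotone on either side of it. Outside these wells, $V\ge\min V+c$. Define the semiclassical count

$$\mathcal N_J(E)=\frac{2\sqrt g}\pi\int_J(E-V)_+^{1/2}\,dx,$$

and write $\mathcal N_j=\mathcal N_{J_j}$ and $\mathcal N=\mathcal N_{[0,\infty)}$. As $E\downarrow v_j$,

$$\mathcal N_j(E)\sim\sqrt{\frac{2g}{V''(a_j)}}\,(E-v_j)\quad(a_j>0),\qquad \mathcal N_j(E)\sim\frac{4\sqrt g}{3\pi V'(0)}\,(E-v_j)^{3/2}\quad(a_j=0).\tag{17}$$

Define $E_t$ by $\mathcal N(E_t)=t$, and fix $0<\theta<1/4$. Call a well *empty* if $v_j\ge E_{1+2\theta}$. Call an interior well *filled* if $\mathcal N_j(E_{1-2\theta})\ge\theta$, and a well at the origin *filled* if $v_j<E_{1-2\theta}$.

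**Proposition 7.** *Let $g\ge g_0(V_0,\theta)$. If every well is empty or filled, then there is exactly one ring for each filled well, and there are no others. If all wells are interior and filled, the same holds for every admissible $\tilde V$ with*

$$\|\tilde V-V\|_{C^1[0,L_0]}\le1/g,\qquad \tilde V\ge\min V+1\ \text{ beyond }L_0.$$

*Proof.* Normalize $\min V=0$. For $t\le2$, formula (17) gives $E_t-v_j\le Cg^{-1/2}$ for interior wells, and $E_t-v_j\le Cg^{-1/3}$ at the origin. Hence $E_t\le Cg^{-1/3}$, and $\{V\le E_t\}$ lies within $Cw$ of the $a_j$.

Cut this set at the points where $(E_t-V)^{1/2}$ is a multiple of $E_t^{1/2}/M$. Shorten the pieces by $d$ for the lower bound in Lemma 2, and enlarge them by an arbitrarily small amount for the upper bound. Both sums then differ from $\mathcal N_J(E_t)$ by $O(w\sqrt{gE_t}/M+ME_t)$. With $M=\lceil g^{1/6}\rceil$, this gives

$$n_J^\pm(E_t)=\mathcal N_J(E_t)+O(g^{-1/12}).\tag{18}$$

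Lemma 1(a), with $E=E_{1+\theta}$ and $E'=E_{1+2\theta}$, now gives condition (i) of Proposition 4 for the filled wells.

If $x\in J_j$ and $y\notin J_j$, then either $|x-y|\ge c$, or both $V(x)$ and $V(y)$ are at least $c$. Thus $\|1_{J_j}K1_{J_j^c}\|\le e^{-cN}$. Lemma 1(b), with $E=E_{1-\theta}$ and $E'=E_{1-2\theta}$, gives $\liminf\nu_N(J_j)\ge\theta/2$ for every filled interior well. For a filled well at the origin it gives a positive lower bound, by Lemma 2 with a single interval.

For an interior well and $J=[a_j-\beta w,a_j+\beta w]$, we have $\mathcal N_J(E_{1+2\theta})\le C\beta$. For a small fixed $\beta$, Lemma 1(a) gives $\limsup\nu_N(J)\le\theta/4$. This proves the spread required in (ii). The conditions on $V'$ follow from Taylor's formula, so Proposition 4 applies.

For $\tilde V$, add a constant so that $V\le\tilde V\le V+2/g$ on $[0,L_0]$. With the same pieces, the upper sum in Lemma 2 does not increase, and the lower sum decreases by $O(w)$. So (18) holds for $\tilde V$ with the same $\mathcal N_J$ and $E_t$. Since $|\tilde V'-V'|\le w^2$, the rest of the argument is unchanged. ∎

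### 5.1 Strong coupling

*Proof of Theorem 1.* Take $V=V_0$, so that all $v_j$ are equal. A well at the origin is always filled. If there are interior wells, then $E_t-\min V=O(g^{-1/2})$, and the origin contributes only $O(g^{-1/4})$ to $\mathcal N(E_t)$. By (17), the interior wells share the remainder asymptotically in proportion to $V''(a_j)^{-1/2}$. For small $\theta$ they are all filled, and Proposition 7 applies. ∎

### 5.2 The tilted cubic potential

*Proof of Theorem 2.* The well at the origin has $v_1=0$ and slope $16+\epsilon$. The other well has $v_2=4\epsilon+O(\epsilon^2)$ and curvature $8+O(\epsilon)$. By (17), as $\epsilon\to0$, the count at the bottom of the higher well is

$$\mathcal N(v_1)\sim2|\epsilon|\sqrt g\quad(\epsilon<0),\qquad \mathcal N(v_2)\sim\frac{2\epsilon^{3/2}\sqrt g}{3\pi}\quad(\epsilon>0).$$

In both cases it is asymptotic to $\sqrt{g/g_*}$, uniformly in $g$. Take $\theta=\tau/20$ and $\epsilon_0$ small.

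If $g\ge(1+\tau)g_*$, this count exceeds $1+2\theta$. The higher well is then empty and the lower well is filled.

If $g_0\le g\le(1-\tau)g_*$, the count is at most $1-4\theta$. Both bottoms then lie below $E_{1-2\theta}$, and $\mathcal N_1(v_2)\le1-4\theta$. Moreover, $E_{1-2\theta}-v_2=O(g^{-1/2})$, while $\mathcal N_1'(E)\le C\sqrt{gE_+}=O(g^{1/3})$ in this range. Thus $\mathcal N_1(E_{1-2\theta})\le1-3\theta$ for large $g_0$, and both wells are filled.

Proposition 7 gives the conclusion in each case. ∎

### 5.3 Prescribing the number of rings

*Proof of Theorem 3.* Start with an admissible $V_1$ that has exactly $k_1$ global minima, all interior and nondegenerate. Suppose that $\min V_1=0$ and $V_1\ge3$ beyond $L_0$.

Given $V_l$, choose $g_l$ above the threshold in Proposition 7 for $V_l$, large enough that all its wells are filled, and larger than $2g_{l-1}$ if $l>1$. Let $a$ be one of its global minimizers.

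Choose a smooth compactly supported $F\le0$ with exactly $k_{l+1}$ global minima, all nondegenerate. Choose a smooth compactly supported $0\le\chi\le1$ that equals one on the support of $F$. Put

$$V_{l+1}(x)=V_l(x)-\chi\Big(\frac{x-a}s\Big)\big(V_l(x)-V_l(a)\big)+s^2F\Big(\frac{x-a}s\Big).$$

For small $s$, this potential has exactly $k_{l+1}$ global minima, all interior and nondegenerate. Since $V_l'(a)=0$, we have $\|V_{l+1}-V_l\|_{C^1}=O(s)$. We can therefore keep $\|V_{l+1}-V_i\|_{C^1}<1/(2g_i)$ for all $i\le l$.

Finally, approximate $V_m$ in $C^1[0,L_0+2]$ by a polynomial, and add $(x/(L_0+1))^M$ with $M$ large. The resulting polynomial $V$ is admissible and is at least $1$ beyond $L_0$. It satisfies $\|V-V_l\|_{C^1[0,L_0]}\le1/(2g_l)$ for every $l$. The last statement of Proposition 7 gives $k_l$ rings throughout $[g_l,2g_l]$. ∎

## 6 Conclusion

For potentials with nondegenerate global minima, a broken phase that persists to the normal end of the flow requires an exact tie between wells. Without a tie, the Single Ring Theorem holds again beyond a finite coupling. Before that point the number of rings can follow any finite sequence, so no single $g_{\rm crit}$ describes the flow in general.

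Several matters are not settled here. The thresholds $g_0$ are not explicit, and we do not determine the first transition near $g=0.055$ observed in [1]. We have not treated degenerate global minima. Nor have we proved that $\mu_N$ converges along the full sequence; the ring counts hold for every limit point.

## Appendix A: Counting Levels

We prove Lemma 2. Convolution by $G$ has Fourier multiplier $e^{-\xi^2/(4Ng)}$. The nonzero eigenvalues of $K_J$ are those of $G^{1/2}(e^{-NV}1_J)G^{1/2}$, so they increase with the weight $e^{-NV}1_J$.

For the lower bound, replace this weight by $\sum_le^{-N\sup_{J_l}V}1_{J_l}$. The blocks of the resulting kernel that connect different intervals have norm at most $e^{-2NE+o(N)}$, and may be discarded.

Let $f$ be a unit vector in the span of the first $m$ Dirichlet modes of $J_l$, extended by zero. Jensen's inequality in Fourier space gives

$$\langle f,Gf\rangle\ge e^{-\|f'\|^2/(4Ng)}\ge\exp\Big(-\frac{\pi^2m^2}{4Ng|J_l|^2}\Big).$$

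The min–max principle yields the lower bound.

For the upper bound, dominate the weight by $e^{-NE'}+\sum_le^{-N\inf_{J_l}V}1_{J_l}$. By Weyl's inequalities, it suffices to count, for each summand separately, the eigenvalues that are at least $e^{-NE}/(M+1)$. The constant summand contributes none for large $N$.

The operator $1_{J_l}G1_{J_l}$ is within $e^{-2NE+o(N)}$ of a compression of the periodized convolution on a circle of length $|J_l|+d$. That convolution has eigenvalues

$$\exp\Big(-\frac{\pi^2m^2}{Ng(|J_l|+d)^2}\Big),\qquad m\in\mathbb Z .$$

Counting these gives the upper bound. ∎

## Appendix B: The Width of a Ring

We prove Lemma 6. Fix an interior well and write $a=a_j$ and $p=p_j$. Put

$$h=(X-a)p,\qquad \ell=\tfrac12\log(1+h/a),\qquad \|A\|_2^2=\mathbb E[1_\Omega\,\mathrm{tr}A^\dagger A].$$

Traces are always normalized by $N$, including traces on the range of $p$. By (12) and (ii), for large $N$,

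$$|\langle\ell\rangle_j|\le Cw^2,\qquad\langle\ell_+\rangle_j\ge cw.\tag{19}$$

We must transfer this spread from singular values to eigenvalues. The transfer would fail if $W$ were one long cyclic permutation, so we first show that $W$ moves $h$ only diffusively.

### B.1 A diffusive bound

We claim that, for large $N$,

$$\|[W^m,h]\|_2^2\le Cm\delta^2\qquad(1\le m\le1/w).\tag{20}$$

Let $\mathcal TA=WAW^\dagger$, and define

$$\mathcal L=2-\mathcal T-\mathcal T^{-1},\qquad\mathcal F=\sum_{|l|<m}(m-|l|)\mathcal T^l.$$

Then $\mathcal L\mathcal F=2-\mathcal T^m-\mathcal T^{-m}$, and $S=\mathrm{Tr}V(X)+g\,\mathrm{Tr}X\mathcal LX$.

Take a smooth $\chi$ that equals one within $1/(4B)$ of $a$ and is supported within $1/(2B)$ of $a$. Put $f(x)=(x-a)\chi(x)$. At fixed $W$, integrate by parts in $X$ against

$$Z=\zeta\,\chi(X)\,\mathcal F(f(X))\,\chi(X),$$

where $\zeta$ is the cutoff of Section 3. This field has compact support and is tangent to the boundary of the positive cone. Hence

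$$N^{-2}\,\mathbb E\,{\rm div}Z=\mathbb E\,\mathrm{tr}\big[Z\,(V'(X)+2g\mathcal LX)\big].\tag{21}$$

Both integrands are bounded uniformly in $N$, so $\Omega^c$ contributes $o(1)$. On $\Omega$ we have $Z=p(\mathcal Fh)p$ and $\|\mathcal Fh\|\le Cm^2w$.

Compute the divergence with the divided-difference formula for derivatives of matrix functions. The two outer factors $\chi(X)$ contribute at most $CN^2m^2w$. The factor $f(X)$ contributes

$$\sum_{|l|<m}(m-|l|)\,|\mathrm{Tr}\,pW^l|^2 .$$

For $l\ne0$, the quantity $\mathrm{Tr}\,p(W\Theta)^l$ has mean zero in $\Theta$, and changes by at most $2|l|$ when one phase is changed. Its variance is $O(Nl^2)$ by the Efron–Stein inequality. The left side of (21) is therefore at most $Cm+o(1)$.

On the right side, $|\mathrm{tr}\,ZV'(X)|\le Cm^2w^2\le C$. Write $X=a+h+X_0$, with $X_0=(X-a)(1-p)$. Lemma 5 gives $\|p(\mathcal LX_0)p\|\le C\delta^2$, so

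$$|\mathrm{tr}\,Z\mathcal LX_0|\le Cm^2w\delta^2\le Cm\delta^2.$$

With the notation $A^\perp=A-pAp$, Lemma 5 also gives $\|(\mathcal T^lh)^\perp\|\le C|l|\delta w$. Thus

$$\mathrm{tr}\,Z\mathcal Lh=\mathrm{tr}\big[(\mathcal Fh)(\mathcal Lh)\big]-\mathrm{tr}\big[(\mathcal Fh)^\perp(\mathcal Lh)^\perp\big]=\mathrm{tr}\,\big|[W^m,h]\big|^2+O(m^3w^2\delta^2).$$

Inserting these bounds in (21) proves (20).

### B.2 Passing to a power of the matrix

On $\Omega$ we have $\phi=U\Lambda+O(\delta)$. Integrating the resolvent over circles at a fixed distance from zone $j$ shows that the spectral projection of $\phi$ for that zone is $p+O(\delta)$.

The restriction of $\phi$ to this invariant subspace is therefore unitarily equivalent to a matrix

$$\phi_j=\sqrt a\,Ue^\ell+O(\delta)$$

on the range of $p$. The singular values of its resolvent are dominated by those of the resolvent of $\phi$. All matrices below act on the range of $p$.

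Put $n=\lfloor1/w\rfloor$ and

$$\psi=(\phi_j/\sqrt a)^n,\qquad H=n\ell,\qquad\sigma=g^{-1/8}\sqrt{\log g}.$$

Both $\psi$ and $H$ have norm at most $C$. Since $\ell$ is a Lipschitz function of $h$ and $\|U^m-W^m\|\le Cm\delta$, bound (20) gives $\|[U^m,\ell]\|_2\le C\delta\sqrt m$ for $m\le n$.

Telescope the product $(Ue^\ell)^n=U^n\prod_{m=n-1}^{0}e^{U^{-m}\ell U^m}$ against $U^ne^{n\ell}$. This gives

$$\|\psi-U^ne^H\|_2+\|[U^n,H]\|_2\le Cn^{3/2}\delta\le C\sigma.\tag{22}$$

Next we approximate $\psi$ by a matrix with a spectral gap. Let $\beta=\sigma^{1/4}$. In an eigenbasis of $H$, Cauchy–Schwarz and Fubini give

$$\int\|[U^n,1_{H>s}]\|_2^2\,ds\le\|[U^n,H]\|_2\le C\sigma,\qquad\int\|1_{|H-s|\le\beta}\|_2^2\,ds\le2\beta .$$

Hence there is a deterministic $s\in[0,\sigma^{1/8}]$ such that $Q=1_{H>s}$ satisfies

$$\|[U^n,Q]\|_2\le C\sigma^{7/16},\qquad\|1_{|H-s|\le\beta}\|_2\le C\sigma^{1/16}.$$

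Let $U'$ be the direct sum of the unitary polar factors of the two diagonal blocks of $U^n$ with respect to $Q$. Then $\|U'-U^n\|_2\le C\sigma^{7/16}$. Obtain $H'$ from $H$ by moving its eigenvalues in $(s,s+\beta)$ to $s+\beta$, and those in $(s-\beta,s]$ to $s-\beta$.

The matrix $\psi'=U'e^{H'}$ commutes with $Q$. For $|y|=e^s$ it satisfies

$$\|\psi-\psi'\|_2\le C\beta\sigma^{1/16},\qquad\|(y-\psi')^{-1}\|\le C/\beta .$$

Therefore $y-\psi=(y-\psi')(1+\Delta)$, with $\|\Delta\|_2\le C\sigma^{1/16}$.

### B.3 Comparing determinants

On $\Omega$ we have $\|\Xi\|\le Cg$, so (9) holds with $\xi\le Cg$ for large $N$. Use the partial fraction expansion

$$(y-\psi)^{-1}=\frac1{ny}\sum_{\omega^n=y}\omega\,(\omega-\phi_j/\sqrt a)^{-1}$$

and Rotfel'd's inequality $\mathrm{Tr}|A+A'|^{1/2}\le\mathrm{Tr}|A|^{1/2}+\mathrm{Tr}|A'|^{1/2}$ [15]. Since $(1+\Delta)^{-1}=(y-\psi)^{-1}(y-\psi')$, we get $\mathbb E[1_\Omega\mathrm{tr}|1+\Delta|^{-1/2}]\le Cg$.

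Write $\log^-t=\log^+(1/t)$. By concavity of $t\mapsto\log^2(e+t)$,

$$\big\|\log^-|1+\Delta|\big\|_2\le C\log g .$$

For $0<t\le1$ we have $\log(1/t)\le(1-t)(1+\log(1/t))$. Also, singular values are $1$-Lipschitz in the Hilbert–Schmidt norm [15]. Cauchy–Schwarz now gives

$$\mathbb E\big[1_\Omega\,\mathrm{tr}\log|1+\Delta|\big]\ge-C\sigma^{1/16}\log g .$$

Average this over $|y|=e^s$ and apply Jensen's formula to $\det(y-\psi)$ and $\det(y-\psi')$. The eigenvalues of $\psi'$ outside this circle are exactly those of its $Q$ block, whose determinant has modulus $\exp\mathrm{Tr}\,QH'$. Letting $N\to\infty$, we find

$$n\,M_+(\sqrt a)\ \ge\ n\liminf\langle\ell_+\rangle_j-\sigma^{1/8}-C\sigma^{1/16}\log g .$$

The error terms tend to zero as $g\to\infty$. By (19), $M_+(\sqrt a)\ge cw$ for large $g$.

Finally, taking the determinant of $\phi_j$ and using (19) gives $M_+(\sqrt a)-M_-(\sqrt a)=O(\delta)$. The same lower bound therefore holds for $M_-$. ∎
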